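\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\V}{\mathcal V}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{Identification of discrete graphical models with one hidden binary variable: counterexamples and a short proof of a corrected criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Stanghellini and Vantaggi gives two graphical conditions as necessary and sufficient for a discrete undirected graphical model with one hidden binary variable to have a Jacobian of full rank whenever all parameters are non-zero. We show that the theorem is false as stated. The conditions are not sufficient, already for five observed binary variables, and neither of them is necessary. We give a short proof that the theorem does hold when the neighbours of the hidden node span no chordless four-cycle, and so for all decomposable models. For arbitrary graphs, the same argument yields a corrected sufficient condition. It also yields an exact criterion on a different parameter set of full measure, namely that the complementary graph contain an odd cycle.

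\medskip\noindent
\emph{Keywords:} complementary graph; hidden variables; identifiability; Jacobian rank; latent class; log-linear models.
\end{abstract}

\section{Introduction}\label{s1}

A latent class model explains all the association among observed variables by a hidden one. When some association is left unexplained, it can be described by an undirected graph. One then wants to read from the graph whether the Jacobian of the parametrization has full rank, since this guarantees local identifiability and a non-singular information matrix.

For a binary hidden variable, Stanghellini and Vantaggi \cite[Theorem 1]{SV} stated a graphical characterization of the models whose rank is full at every point with non-zero parameters. That statement cannot be proved at full strength, because both of its implications fail. In this paper we give counterexamples, and we prove the original equivalence under one further hypothesis on the graph, for any numbers of levels and with observed nodes that need not be adjacent to the hidden one. The proof replaces the selection and reordering of submatrices by a description of the kernel of the Jacobian. Sufficiency then follows from an identity on $2\times2$ subtables and one induction. Necessity is tested at a single explicit parameter value. We know of no earlier correction or alternative proof of the theorem.

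Related work concerns generic identifiability. Allman, Matias and Rhodes \cite{AMR} treat three conditionally independent blocks of variables, and Alexandr, Coons and Sturma \cite{ACS} find the dimension of mixtures of two decomposable graphical models. Odd cycles of the complementary graph were used for Gaussian single-factor models by Stanghellini \cite{St} and Vicard \cite{Vi}; see also \cite[Lemma 3.2]{LDH}. We borrow their idea of solving edge equations around such a cycle. Two further ideas come from \cite{SV} and are credited where they occur. The proofs of our theorems use no result from these papers.

Section \ref{s2} fixes the notation and Section \ref{s3} states the results. The tools are developed in Section \ref{s4}, and Section \ref{s5} says what remains open. The appendices complete the proofs.

\section{The graphical model}\label{s2}

Let $G^K$ be an undirected graph on $K=\{0,1,\ldots,n\}$. Node $0$ carries a hidden binary variable $A_0$. Each $v\in O=\{1,\ldots,n\}$ carries an observed variable $A_v$ with levels $0,\ldots,l_v-1$, where $l_v\ge2$. Let $S\subseteq O$ be the set of neighbours of $0$. For $B\subseteq O$, write $G^B$ for the induced subgraph and $\bar G^B$ for its complementary graph. A set of nodes, possibly empty, is \emph{complete} if its nodes are pairwise adjacent in $G^K$. A \emph{clique} of $G^B$ is a maximal complete subset of $B$.

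Let $\V_B$ be the space of functions of the cell $x_B=(x_v)_{v\in B}$ with the corner point basis
\[
\prod_{v\in I}\mathbf 1\{x_v=a_v\},\qquad I\subseteq B\text{ complete},\quad 1\le a_v<l_v,
\]
and put $\V=\V_S$. In the graphical model, the logarithm of the expected count of the cell $(x_0,x_O)$ is $f(x_O)+x_0g(x_S)$, with $f\in\V_O$ and $g\in\V$. The parameter $\beta\in\mathbb R^p$ lists the coefficients of $f$ and $g$. The expected counts of the observed table are
\begin{equation}\label{mu}
\mu=e^f(1+h),\qquad h=e^g.
\end{equation}
Let $D(\beta)=\partial\mu/\partial\beta$. Full rank means rank $p$. As in \cite{SV}, the parameter space is $\Omega=(\mathbb R\setminus\{0\})^p$.

We call a node $v\in S$ \emph{active} at a cell $x$ if some change of $x_v$ alone changes $g(x)$. This means that $A_v$ and $A_0$ are dependent when the other variables are fixed as in $x$. Let $\Omega^*$ be the set of $\beta\in\mathbb R^p$ for which every node of $S$ is active at every cell. Like $\Omega$, it is the complement of finitely many proper linear subspaces.

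When the variables are binary, we identify a cell with the set $X$ of nodes at level 1 and write $x^I=\prod_{v\in I}x_v$. A function $\phi\in\V$ is then $\sum_I\phi_Ix^I$, so that $\phi(X)=\sum_{I\subseteq X}\phi_I$, both sums being over complete sets. In the notation of \cite{SV}, $f_I=\beta_I$ and $g_I=\beta_{\{0,I\}}$.

\section{Main results}\label{s3}

From now on, complete sets are subsets of $S$. We first restate the notion introduced in \cite{SV}.

\begin{definition}[Generalized identifying sequence]
A complete set $J$ \emph{covers} a complete set $I$ if every node of $I$ is adjacent in $\bar G^S$ to a node of $J$. This forces $I\cap J=\emptyset$. A \emph{generalized identifying sequence} for a clique $S_0$ is a sequence of complete sets $S_0,\ldots,S_q$ in which each term after the first covers its predecessor and $|S_0|\ge\cdots\ge|S_q|=1$.
\end{definition}

Theorem 1 of \cite{SV} asserts that $D(\beta)$ has full rank everywhere in $\Omega$ if and only if
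\begin{enumerate}
\item[(i)] $\bar G^S$ contains a triangle, and
\item[(ii)] every clique of $G^S$ with at least two nodes has a generalized identifying sequence.
\end{enumerate}

\begin{theo}\label{false}
Each of the following occurs for some model with binary variables and $S=O$:
\begin{enumerate}
\item[(a)] conditions (i) and (ii) hold, and $D(\beta)$ is rank deficient at a point of $\Omega$;
\item[(b)] $D(\beta)$ has full rank everywhere in $\Omega$, and (ii) fails;
\item[(c)] $D(\beta)$ has full rank everywhere in $\Omega$, and (i) fails.
\end{enumerate}
\end{theo}

Parts (b) and (c) are proved in Appendix \ref{AppB}. The next example proves part (a).

\begin{example}\label{five}
Let $S=O=\{1,\ldots,5\}$, and let $G^O$ have the edges $14,24,15,25,35$, which are also its cliques. The edges of $\bar G^O$ are $12,13,23,34,45$, so (i) holds. Condition (ii) holds because of the sequences
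\[
\{1,5\},\{2,4\},\{3\};\qquad \{2,5\},\{1,4\},\{3\};\qquad \{3,5\},\{4\},
\]
the tails of the first two serving for $\{2,4\}$ and $\{1,4\}$. Take any non-zero values for the $\beta_I$, and take $\beta_{\{0,I\}}=(-1)^{|I|}$ for every complete $I$. Then $\beta\in\Omega$ and
\[
g=(1-x_1-x_2)(1-x_4-x_5)-x_3(1-x_5).
\]
The function $w=(x_1-x_2)x_5$ is non-zero only when $x_5=1$ and $x_1+x_2=1$, and there $g=0$. Hence $hw=w$, and (\ref{mu}) gives
\[
\frac{\partial\mu}{\partial\beta_{\{1,5\}}}-\frac{\partial\mu}{\partial\beta_{\{2,5\}}}
=e^f(1+h)w=2e^fhw
=2\frac{\partial\mu}{\partial\beta_{\{0,1,5\}}}-2\frac{\partial\mu}{\partial\beta_{\{0,2,5\}}}.
\]
Four columns of $D(\beta)$ are therefore linearly dependent.
\end{example}

The example also locates a gap in \cite{SV}. The argument before Proposition 4 there takes the blocks attached to different complete sets to use different rows and to form a triangular array. Here the blocks for $\{1,5\}$ and $\{2,5\}$ both need a cell containing $\{1,2,4,5\}$, and on such cells their columns coincide. These four nodes span a chordless cycle of $G^O$. Once such cycles are excluded, the original statement is true.

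\begin{theo}\label{main}
Suppose that $G^S$ has no chordless four-cycle, as is the case when it is decomposable. Then $D(\beta)$ has full rank everywhere in $\Omega$ if and only if (i) and (ii) hold. Moreover, (ii) is then equivalent to each clique with at least two nodes being covered by a single node.
\end{theo}

For general graphs, sufficiency is restored by taking account of all the complete sets that lie within a set and its cover.

\begin{definition}[Identifying order]\label{order}
Consider the complete sets with at least two nodes. A linear order on them is \emph{identifying} if each such set $I$ has a cover $J$ for which all other such sets contained in $I\cup J$ precede $I$.
\end{definition}

\begin{theo}\label{suff}
For any graph, if (i) holds and $G^S$ has an identifying order, then $D(\beta)$ has full rank everywhere in $\Omega$.
\end{theo}

If $\Omega$ is replaced by $\Omega^*$, there is an exact criterion for all graphs.

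\begin{theo}\label{odd}
For any graph, $D(\beta)$ has full rank everywhere in $\Omega^*$ if and only if $\bar G^S$ contains an odd cycle.
\end{theo}

In particular, (i) alone gives full rank outside an explicit finite union of proper subspaces. Every model that satisfies the conditions of \cite{SV} is thus still locally identified almost everywhere. Theorems \ref{main}--\ref{odd} are proved in Appendix \ref{AppA}.

\section{Local identification through the kernel}\label{s4}

Call $w\in\V$ a \emph{null function} if $u=hw$ also belongs to $\V$. The letters $u$ and $w$ keep this meaning below. The first lemma is the tangent space computation familiar from Terracini's lemma on secant varieties.

\begin{lemma}\label{kernel}
The matrix $D(\beta)$ has full rank if and only if the only null function is $0$. Whether this holds everywhere in $\Omega$ depends only on $G^S$, and not on the numbers of levels.
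\end{lemma}

\begin{proof}
By (\ref{mu}), a direction $(\dot f,\dot g)\in\V_O\times\V$ is in the kernel exactly when $(1+h)\dot f+h\dot g=0$. Such an $\dot f$ depends only on $x_S$, and setting the other coordinates to zero shows that $\dot f\in\V$. So $u=-\dot f$, $w=\dot f+\dot g$ defines a linear bijection from the kernel to the pairs in $\V\times\V$ with $u=hw$.

Suppose that $\beta\in\Omega$ and that a null function is non-zero at $x$. Keep level $0$ and one other level of each variable, in such a way that $x$ is retained. Restriction gives a non-zero null function of the binary model, and the coefficients of the restricted $g$ are among those of $g$. Conversely, given binary $g,u,w$, substitute $\mathbf 1\{x_v\ne0\}$ for each $x_v$. This preserves $u=e^gw$ and $w\neq0$, and each new coefficient of $g$ equals an old one.
\end{proof}

Let the cells $x'$ and $x''$ differ from $x$ on two disjoint sets of nodes with no edge of $G^S$ between them, and let $x'''$ carry both changes. No complete set meets both sets, so
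\begin{equation}\label{add}
\phi(x''')=\phi(x')+\phi(x'')-\phi(x)\qquad\text{for all }\phi\in\V.
\end{equation}
Write $\delta'\phi=\phi(x')-\phi(x)$ and $\delta''\phi=\phi(x'')-\phi(x)$. Every null function satisfies
\begin{equation}\label{square}
\delta'u\,\delta''h+\delta''u\,\delta'h=w(x)\,\delta'h\,\delta''h.
\end{equation}
To see this, divide $h$ and $u$ by $h(x)$, so that $h(x)=1$, and put $s=h(x')$, $t=h(x'')$. By (\ref{add}) for $g$, $u$ and $w$, the equation $u=hw$ at $x'''$ reads
\[
u(x')+u(x'')-w(x)=t\,u(x')+s\,u(x'')-st\,w(x),
\]
which rearranges to (\ref{square}).

For each node $i$ active at $x$, choose a cell $x^{(i)}$ that differs from $x$ only at $i$ and has a different value of $g$. Define the \emph{slope}
\[
\sigma_i=\frac{u(x^{(i)})-u(x)}{h(x^{(i)})-h(x)}.
\]
Then (\ref{square}) says that
\begin{equation}\label{slope}
\sigma_i+\sigma_j=w(x)\qquad\text{if $i,j$ are active at $x$ and adjacent in $\bar G^S$.}
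\end{equation}
Thus $\sigma_i-w(x)/2$ changes sign along each such edge. Hence $\sigma_i=w(x)/2$ throughout any connected subgraph of $\bar G^S$ that consists of active nodes and contains an odd cycle.

\begin{lemma}\label{cycle}
Let $w$ be a null function and let $\Gamma$ be an odd cycle of $\bar G^S$ whose nodes are active at $x$. If $\Gamma$ is a triangle, or if $\beta\in\Omega^*$, then $w(x)=0$.
\end{lemma}

\begin{proof}
Take $i\in\Gamma$ and $y=x^{(i)}$. The nodes of $\Gamma$ are also active at $y$; for a triangle this follows from (\ref{add}). With the choice $y^{(i)}=x$, the slope of $i$ is the same at $x$ and at $y$, so $w(x)/2=\sigma_i=w(y)/2$. But $w(x)=w(y)$ and $u=hw$ give $\sigma_i=w(x)$. Hence $w(x)=0$.
\end{proof}

For the rest of this section the variables are binary. The last step of the next proof, in which a cover $J$ isolates the coefficient $g_J$, is taken from the proof of \cite[Lemma 1]{SV}.

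\begin{prop}\label{elim}
Let $\beta\in\Omega$. Suppose that $\bar G^S$ contains an odd cycle and that $G^S$ has an identifying order. Then a null function with $w(\emptyset)=0$ is identically zero.
\end{prop}

\begin{proof}
The graph $\bar G^S$ is connected. Otherwise, fix two components and let $I$ be the first complete set that meets both. Its cover in Definition \ref{order} also meets both and precedes $I$, a contradiction.

Every node $i$ is active at the cell $\emptyset$, since $g_{\{i\}}\ne0$. By (\ref{slope}), all slopes at that cell vanish. Hence $u$, and with it $w$, vanishes at $\emptyset$ and at every singleton. So $u_I=w_I=0$ for $|I|\le1$.

We continue by induction along the order. Let $J$ be the cover of $I$ in Definition \ref{order}. For every $L\subseteq J$, the induction hypothesis gives $u(I\cup L)=u_I$ and $w(I\cup L)=w_I$, so that
\[
u_I=e^{g(I\cup L)}w_I.
\]
If $w_I\ne0$, then $g(I\cup L)$ is a constant function of $L$. The coefficient of $x^J$ in this function is the sum of $g_{I'\cup J}$ over those $I'\subseteq I$ for which $I'\cup J$ is complete. Since $J$ covers $I$, only $I'=\emptyset$ occurs, and the coefficient is $g_J\ne0$. As $J\neq\emptyset$, this is a contradiction. Hence $w_I=u_I=0$.
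\end{proof}

For necessity we use the function $\chi\in\V$ with coefficients $\chi_I=(-1)^{|I|}$. Up to sign, $\chi(X)$ is the reduced Euler characteristic of the clique complex of $G^X$. For any complete $I\subseteq X$, a standard cancellation gives
\begin{equation}\label{chi}
\chi(X)=\sum_{\substack{J\subseteq X\setminus I\text{ complete}\\ J\text{ covers }I}}(-1)^{|J|}.
\end{equation}
Indeed, group the complete subsets of $X$ by their part $J$ outside $I$. Their part inside $I$ is an arbitrary set of nodes of $I$ that have no $\bar G^S$-neighbour in $J$. The signs cancel unless there is no such node.

Part (a) of the next result is the obstruction behind equation (4) of \cite{SV}; the function $\chi$ supplies a point of $\Omega$ at which it occurs.

\begin{prop}\label{nec}
If $D(\beta)$ has full rank everywhere in $\Omega$, then
\begin{enumerate}
\item[(a)] every complete set has a cover;
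\item[(b)] $|\chi(X)|\ge2$ for some $X\subseteq S$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $g=(\log3)\chi$, all of whose coefficients are non-zero, so that $h=3^\chi$. If $I$ has no cover, then (\ref{chi}) gives $hx^I=x^I$. If $\chi$ takes only the values $-1,0,1$, then $3^\chi(2-\chi)=2+\chi$. So $x^I$ in the first case, and $2-\chi$ in the second, is a non-zero null function, contrary to Lemma \ref{kernel}.
\end{proof}

\begin{rem}
Chudnovsky, Scott, Seymour and Spirkl \cite{CSSS} proved that if a graph has no induced cycle of length divisible by three, then its numbers of even and odd stable sets differ by at most one. Apply this to the graphs $\bar G^X$. By (b), full rank everywhere in $\Omega$ requires an induced cycle of length divisible by three in $\bar G^S$. This weakening of (i) is therefore necessary for all graphs. We do not use it below.
\end{rem}

\begin{example}
Example 5 of \cite{SV} is presented there as having full rank everywhere. Its complementary graph is the union of the triangle $1,2,3$ and the seven-cycle $3,4,\ldots,9$. Let $w=(x_1-x_2)x_5x_8$ and suppose that $w(X)\ne0$, say with $1\in X$ and $2\notin X$. A cover of $\{1,5,8\}$ within $X$ must contain $3$, hence neither $4$ nor $9$, hence both $6$ and $7$. It would then not be complete, so $\chi(X)=0$ by (\ref{chi}). Thus $w$ is a null function for $g=\chi$, and this model too is rank deficient at a point of $\Omega$.
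\end{example}

\section{Concluding remarks}\label{s5}

The criterion of \cite{SV} is correct when $G^S$ has no chordless four-cycle, and in that case every identifying sequence can be shortened to one step. For the remaining graphs we have a sufficient condition and necessary conditions on $\Omega$, and an exact criterion on $\Omega^*$. We have not obtained a graphical characterization on $\Omega$ that is valid for all graphs.

Such a characterization would have to make fine distinctions. Appendix \ref{AppB} shows that the rank is full everywhere when $G^S$ is the complete bipartite graph $K_{3,5}$. This fails for $K_{3,3}$. With $x,y\in\{0,1\}^3$ the variables on its two sides, take
\[
g=1+\sum_i(x_i+y_i-x_iy_i)-\frac12\sum_{i\ne j}x_iy_j,\qquad w=\det(\mathbf 1,x,y).
\]
If $w\ne0$, then $x$ and $y$ are non-constant and $y\notin\{x,\mathbf 1-x\}$. In each such case $g=5/2$, so $w$ is a null function.

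\appendix
\section{Proofs of Theorems \ref{main}--\ref{odd}}\label{AppA}

By Lemma \ref{kernel}, we may take the variables to be binary in Theorems \ref{main} and \ref{suff}.

\subsection*{Proof of Theorem \ref{suff}}

For $\beta\in\Omega$, all nodes are active at $\emptyset$. By (i) and Lemma \ref{cycle}, every null function has $w(\emptyset)=0$. By Proposition \ref{elim} it is zero. \qed

\subsection*{Proof of Theorem \ref{main}}

We first show that \emph{every cover of a non-empty complete set $I$ contains a single node that covers $I$}. Otherwise, a minimal subset of the cover that still covers $I$ has two nodes $j,j'$. By minimality there are $i,i'\in I$ whose only $\bar G^S$-neighbours in that subset are $j$ and $j'$, respectively. Then $i,i',j,j'$ is a chordless four-cycle of $G^S$, which is excluded. This also proves the last assertion of the theorem.

Suppose that (i) and (ii) hold. Each complete set $I$ with $|I|\ge2$ lies in a clique, and so is covered by one node $j$. The complete subsets of $I\cup\{j\}$ are $\{j\}$ and the subsets of $I$. Any order by increasing size is therefore identifying, and Theorem \ref{suff} applies.

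Conversely, suppose that the rank is full everywhere in $\Omega$. By Proposition \ref{nec}(a), every clique with at least two nodes has a cover, and hence a cover by one node. So (ii) holds. If (i) fails, we show by induction on $|X|$ that $|\chi(X)|\le1$ for all $X\subseteq S$, contrary to Proposition \ref{nec}(b).

If $X$ is complete, then $\chi(X)$ is $0$ or $1$. Otherwise, take a node of maximum degree in $\bar G^X$ and let $I\ne\emptyset$ be its set of neighbours in that graph. Since $\bar G^X$ has no triangle, $I$ is complete. Let $T\ne\emptyset$ be the set of nodes of $X$ that cover $I$ on their own, and put $R=X\setminus(I\cup T)$. By maximality of the degree, the nodes of $T$ have no $\bar G^X$-neighbours outside $I$. The covers of $I$ within $X$ are thus exactly the unions of a non-empty subset of $T$ with a complete subset of $R$. Now (\ref{chi}) gives $\chi(X)=-\chi(R)$, which completes the induction. \qed

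\subsection*{Proof of Theorem \ref{odd}}

If $\bar G^S$ has an odd cycle and $\beta\in\Omega^*$, then every null function vanishes at every cell by Lemma \ref{cycle}. If it has no odd cycle, then $S$ is the disjoint union of two complete sets $B$ and $C$, possibly empty. Take $g=\sum_{v\in S}x_v$, for which every node is active at every cell. Put $w=\exp(-\sum_{v\in B}x_v)$, so that $hw=\exp(\sum_{v\in C}x_v)$. Each of these functions depends only on the variables of a complete set, and so belongs to $\V$. In both cases Lemma \ref{kernel} gives the conclusion. \qed

\section{Proof of Theorem \ref{false}(b) and (c)}\label{AppB}

\subsection*{Condition (ii) is not necessary}

Let $G^S$ be complete bipartite, with sides $B$ and $C$ of sizes 3 and 5. Every clique meets both sides, and a cover of a set that meets both sides again meets both. So (ii) fails.

Let $\beta\in\Omega$ and suppose that $w\ne0$ is a null function. There are two cells $x,y$ that differ only at one node $b\in B$ and have $w(x)w(y)\ne0$. To find them, start from a cell where $w=\lambda\ne0$ and vary only the coordinates in $B$, in which $w$ is affine. If $w$ vanishes after each single change, then it equals $-\lambda$ after two changes and $-2\lambda$ after all three, and these last two cells serve.

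Any three nodes of $C$ form a triangle of $\bar G^S$. By Lemma \ref{cycle}, at most two of them are active at $x$ and at most two at $y$. Some $c\in C$ is therefore active at neither. But the increments of $g$ in the coordinate $c$ at $x$ and at $y$ differ by $\pm g_{\{b,c\}}\ne0$, a contradiction. \qed

\subsection*{Condition (i) is not necessary}

Let $S=\{b_0,\ldots,b_7,c_0,\ldots,c_7,d\}$, and let the edges of $\bar G^S$ be $b_ic_j$ for all $i\ne j$, together with $db_0$ and $dc_0$. This graph is connected and contains the five-cycle $d,b_0,c_1,b_2,c_0$. It has no triangle, so (i) fails.

\emph{Step 1: an identifying order.} The cliques of $G^S$ are
\[
B=\{b_0,\ldots,b_7\},\quad C=\{c_0,\ldots,c_7\},\quad \{b_1,\ldots,b_7,d\},\quad \{c_1,\ldots,c_7,d\},\quad \{b_0,c_0\},
\]
and $\{b_i,c_i,d\}$ for $i\ge1$. Every complete set is covered by a single node, except for $B$, $C$ and the sets $\{b_i,c_i\}$ and $\{b_i,c_i,d\}$ with $i\ge1$. List first the sets covered by a single node, by increasing size. List next the pairs $\{b_i,c_i\}$ and then the triples $\{b_i,c_i,d\}$, all with cover $\{b_0,c_0\}$. End with $B$, covered by $\{c_1,c_2\}$, and $C$, covered by $\{b_1,b_2\}$. This order is identifying. By Proposition \ref{elim}, it remains to show that $w(\emptyset)=0$ for every null function and every $\beta\in\Omega$.

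\emph{Step 2: a bilinear equation.} Suppose that $w(\emptyset)\ne0$. Rescale so that $h(\emptyset)=1$ and $w(\emptyset)=2$; the only coefficient of $g$ affected is $g_\emptyset$, which plays no further part. By (\ref{slope}), all slopes at $\emptyset$ equal 1. If $X$ is covered by one node $j$, then (\ref{square}) for the cells $\emptyset,X,\{j\}$ gives
\[
u(X)=1+h(X),\qquad w(X)=1+1/h(X).
\]
For $P,Q\subseteq\{1,\ldots,7\}$, this applies to $b_P=\{b_i:i\in P\}$ and $c_Q=\{c_i:i\in Q\}$. Put $r_P=h(b_P)$, $s_Q=h(c_Q)$ and $Y=P\cap Q$. Let $U_Y$, $W_Y$ and $\log z_Y$ be the sums over $i\in Y$ of the coefficients of the pairs $\{b_i,c_i\}$ in $u$, $w$ and $g$, respectively. Write $z_i=z_{\{i\}}$, and note that $z_i\neq1$. These pairs are the only complete subsets of $b_P\cup c_Q$ that meet both parts, so at this cell
\begin{equation}\label{cell}
u=r_P+s_Q+U_Y,\qquad w=r_P^{-1}+s_Q^{-1}+W_Y,\qquad h=r_Ps_Qz_Y.
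\end{equation}
The equation $u=hw$ becomes
\begin{equation}\label{bil}
z_YW_Y\,r_Ps_Q+(z_Y-1)(r_P+s_Q)-U_Y=0.
\end{equation}

\emph{Step 3: a contradiction.} Put $\Delta_Y=(z_Y-1)^2+z_YU_YW_Y$, and take the alternating sum of
\[
\Delta_Y/z_Y=z_Y+z_Y^{-1}-2+U_YW_Y
\]
over $Y\subseteq\{1,2,3,4\}$. The last two terms have degree at most two in the indicators of $Y$ and contribute nothing. The sum is therefore
\[
\Bigl(1+\frac1{z_1z_2z_3z_4}\Bigr)\prod_{i=1}^4(z_i-1)\ne0.
\]
Fix $Y\subseteq\{1,2,3,4\}$ with $\Delta_Y\ne0$. Viewed as a linear equation in $r_P$, (\ref{bil}) has at most one solution, since $z_YW_Ys_Q+z_Y-1=0$ and $(z_Y-1)s_Q=U_Y$ together would give $\Delta_Y=0$. Taking $Q=Y$, we get $r_P=r_Y$ for all $P\supseteq Y$. By symmetry, $s_Q=s_Y$ for all $Q\supseteq Y$.

Now take $P=Q=Y\cup T$ with $T\subseteq\{5,6,7\}$. By (\ref{cell}), $u$, $w$ and $g$ are affine functions of the three indicators of $T$, and the increments of $g$ are $\log z_i\ne0$. Lemma \ref{cycle}, applied to the model with three observed nodes and no edges between them, shows that $u=w=0$ on these eight cells. Comparing $T=\{5\}$ with $T=\emptyset$ gives $U_{\{5\}}=W_{\{5\}}=0$. Equation (\ref{bil}) for $P=Q=\{5\}$ then reads $(z_5-1)(r_{\{5\}}+s_{\{5\}})=0$. This is impossible, since $z_5\ne1$ and $h>0$. \qed

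\end{document}
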